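# A Note on the Exact Optimal Weights for Frequency Polygons and the Asymptotic Optimality of Linear Binning

Claude

*Autonomous unpublished manuscript*

*We study frequency polygons that interpolate weighted sums of $r$ neighboring binned values, with nonnegative symmetric weights. Deng et al. (2014) located the weights minimizing the asymptotic mean integrated square error by grid search for $r\le7$. We determine them exactly for every $r$, under both simple and linear binning. The minimal error decreases strictly in $r$. Its relative excess over that of the Epanechnikov kernel estimator lies between explicit bounds, which are asymptotic to $2/(3r^2)$ for simple binning and to $4\sqrt3/(9r^3)$ for linear binning. We then prove that no fixed, nonnegative, compactly supported binning rule, followed by nonnegative second-order smoothing over a window of the same length, improves on the latter rate or constant. The minimum variance property of uniform weights is also strengthened.*

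**Keywords** Binning rule; Edge frequency polygon; Epanechnikov kernel; Midpoint frequency polygon; Minimum variance weights; Optimal weights.

**Mathematics Subject Classification** Primary 62G07; Secondary 62G20.

## 1. Introduction

Suppose that a univariate density $f$ is to be estimated from a sample of size $n$ that has been reduced to counts on a regular grid. The frequency polygon (Scott, 1985a) joins the histogram heights by straight lines. Its asymptotic mean integrated square error (AMISE) can be lowered by first averaging $r$ adjacent heights. Triangular weights give the interpolated averaged shifted histogram of Scott (1985b). The case $r=2$ is the edge frequency polygon of Jones et al. (1998), which Dong and Zheng (2001) extended to all even $r$. Interpolated kernel estimates are treated by Jones (1989) and Lin et al. (2006).

The closest work to ours is Deng et al. (2014), who considered both simple and linear binning. For $3\le r\le7$ they computed the AMISE-optimal weights by grid search. In this range they found that the minimal AMISE decreases with $r$, and that a mixture of Epanechnikov and uniform weights is nearly optimal. They also proved that mixing unimodal weights with uniform weights does not increase the variance.

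The effect of binning on a given kernel estimator was studied by Scott and Sheather (1985) and Hall and Wand (1996). The latter authors quantify the advantage of linear over simple binning. More recently, Tenkorang et al. (2026) computed AMISE constants for a scheme that combines smoothing, binning and cubic interpolation. These papers evaluate particular estimators. To our knowledge, neither the optimal weights for general $r$ nor a sharp bound valid for arbitrary binning rules has been given.

In Sec. 3 we solve the weight problem under simple binning for every $r$. The solution is explicit up to the largest root of a cubic. Monotonicity of the minimal AMISE and near-optimality of the mixture weights follow for all $r$. Section 4 does the same for linear binning.

Section 4 also shows that, as $r\to\infty$, the optimal linearly binned polygon cannot be improved, in the leading term of its excess AMISE, by changing to another fixed binning rule or another nonnegative interpolation method. Section 5 gives some numerical values. All proofs are in the Appendix.

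## 2. Generalized Frequency Polygons

A *binning rule* is a bounded, compactly supported function $\beta\ge0$ with $\sum_{k\in\mathbb Z}\beta(y-k)=1$. Simple binning is $\beta=I_{(-1/2,1/2]}$, and linear binning (Jones and Lotwick, 1983) is $\beta(y)=(1-|y|)_+$. Given a sample $X_1,\dots,X_n$ and a bin width $b$, consider

$$\hat f(x)=\frac1{nb}\sum_{k\in\mathbb Z}n_k\,\psi(x/b-k),\qquad n_k=\sum_{j=1}^n\beta(X_j/b-k).\tag{1}$$

Throughout, $N=r+1$ and $x_i=i-N/2$. The generalized frequency polygon with weights $w=(w_1,\dots,w_r)$ is (1) with

$$\psi(x)=\psi_w(x)=\sum_{i=1}^r w_i(1-|x-x_i|)_+ .$$

It is a midpoint polygon for odd $r$ and an edge polygon for even $r$. Note that $\psi_w$ vanishes outside an interval of length $N$. We use the following conditions on the weights.

(A1) $w_i\ge0$, $w_i=w_{N-i}$ and $\sum w_i=1$.

(A2) $w_i$ is a nonincreasing function of $|x_i|$.

Only (A1) is assumed unless we say otherwise. Put $\delta=1/180$ and

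$$y_i=x_i^2+c,\qquad M(w)=\sum_i w_iy_i,\qquad V(w)=w^TAw,\qquad A=(a_{|i-j|})_{i,j=1}^r .$$

Here $a_j=0$ for $j\ge3$, and the other constants are as follows.

| Binning | $c$ | $a_0$ | $a_1$ | $a_2$ |
|---|---|---|---|---|
| simple | 1/4 | 2/3 | 1/6 | 0 |
| linear | 1/3 | 1/2 | 2/9 | 1/36 |

In both cases $A$ is positive definite.

Suppose that $f$ is ultimately monotone, that $f''$ is continuous with $R(f'')=\int f''^2<\infty$, and that $b\to0$ and $nb\to\infty$. After completing a square, Propositions 2.1 and 4.1 of Deng et al. (2014), which rest on Jones (1989), give

$$\mathrm{AMISE}=\tfrac14R(f'')\,b^4\{M(w)^2+\delta\}+\frac{V(w)}{nb}.$$

The minimum over $b$ is $\frac54\{R(f'')/n^4\}^{1/5}C(w)$, where

$$C(w)=\{M(w)^2+\delta\}^{1/5}V(w)^{4/5}.\tag{2}$$

Let $C^*(r)$ be the minimum of (2) under (A1). Our benchmark is the corresponding constant of the unbinned Epanechnikov kernel estimator,

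$$C_E=\{3/(5\sqrt5)\}^{4/5}\approx0.349086.$$

Every probability density $K$ with finite second moment satisfies

$$\Big(\int z^2K\Big)^{1/2}\int K^2\ \ge\ C_E^{5/4}\tag{3}$$

(Hodges and Lehmann, 1956; Epanechnikov, 1969).

## 3. The Weights

### 3.1. The Optimal Weights

Let $\lambda=\sqrt3-2$. For $0\le i\le N$, define

$$P_i=i(N-i),\qquad e_i=\frac{\lambda^i+\lambda^{N-i}}{1+\lambda^N},\qquad \theta=\frac{1-\lambda^N}{\sqrt3\,(1+\lambda^N)}.$$

For a real number $t$ we always write $v=t-N^2/4$. Under simple binning, set

$$\begin{aligned}
U_i(t)&=P_i+(v+\tfrac1{12})(1-e_i),\\
Q(t)&=\frac{N^5-N}{30}+\frac{N^3-N}{3}(v-\tfrac1{12})+(N-\theta)(v+\tfrac1{12})^2 .
\end{aligned}\tag{4}$$

Let $M^*$ be the largest real root of the cubic

$$\Phi(M)=M\,Q(M)+2(M^2+\delta)\,Q'(M),\tag{5}$$

and put

$$t^*=5M^*+\frac{4\delta}{M^*},\qquad w_i^*=\frac{U_i(t^*)}{\sum_{j=1}^rU_j(t^*)}.\tag{6}$$

For $r\le2$, only one weight vector satisfies (A1).

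**Proposition 3.1.** *Let the binning be simple.*

*(a) For every $r\ge3$, the weights defined by (4)–(6) are strictly positive and are the unique minimizer of $C$ under (A1).*

*(b) For every $r\ge1$,*

$$\frac{2}{3(r+1)(r+2)}<\frac{C^*(r)}{C_E}-1<\frac{2}{3r(r+1)}.\tag{7}$$

*In particular, $C^*(r)$ decreases strictly to $C_E$.*

**Remark 3.1** (The mixture weights). Deng et al. (2014) mix weights proportional to $r^2/4-x_i^2$ with uniform weights, and search for the best proportion. One member of their family is

$$w_i^P=\frac{6i(N-i)}{N^3-N}.$$

By (7) and inequality (14) in the Appendix, $C(w^P)/C^*(r)<1+(r+1)^{-3}$ for all $r\ge2$. Their proposal is therefore nearly optimal for every $r$, even without the search.

For $r\ge5$, however, no mixture is exactly optimal. Indeed, $e_1,e_2,e_3$ alternate in sign, so $e_i$ is not an affine function of $x_i^2$. Moreover, the coefficient $v+1/12$ in (4) is nonzero at $t^*$. Otherwise $w^*=w^P$, so that $M^*=M(w^P)=(N^2+1)/20$, and (6) would give $v>0$.

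### 3.2. The Minimum Variance Weights

Following Birnbaum (1948), call $w$ *more peaked* than $w'$ if $\sum_{|x_i|\le s}(w_i-w_i')\ge0$ for all $s\ge0$.

**Proposition 3.2.** *Let the binning be simple.*

*(a) Suppose that $w$ and $w'$ satisfy (A1), that $w'$ satisfies (A2), and that $w$ is more peaked than $w'$. Then $V(w)\ge V(w')+V(w-w')$.*

*(b) Under (A1) alone, the unique minimizer of $V$ is $w_i=(1-e_i)/(N-\theta)$, and the minimum is $1/(N-\theta)$.*

**Remark 3.2** (Uniform weights). If $w$ satisfies (A1) and (A2), then $(1-p)w+p/r$ becomes less peaked as $p$ increases in $[0,1]$. Part (a) thus contains Proposition 3.1 of Deng et al. (2014), and shows that the decrease is strict unless $w$ is uniform. They showed by an example with $r=3$ and $V=22/75$ that uniform weights need not minimize $V$ without (A2). By part (b), the minimum for $r=3$ is $7/24$, attained at $(3/8,1/4,3/8)$.

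## 4. Frequency Polygons for Linearly Prebinned Data

### 4.1. The Optimal Weights for Linearly Prebinned Data

Define

$$H=1+2\theta+\frac{2N\lambda^N}{(1+\lambda^N)^2},\qquad \kappa=\frac{(1+\theta)^2}{H},\qquad v_0=\frac{N-\theta}{3(1+\theta)},$$

$$d_i=\sqrt3\,x_i\,\frac{\lambda^i-\lambda^{N-i}}{1+\lambda^N}+\frac{3N\theta}{2}e_i .$$

Under linear binning, (4) is replaced by

$$\begin{aligned}
U_i(t)&=P_i+(v+\tfrac13)(1-e_i)-\frac{1+\theta}{H}(v-v_0)\,d_i,\\
Q(t)&=\frac{N^5-N}{30}+\frac{N^3-N}{3}v+(N+1)v^2-\kappa(v-v_0)^2 .
\end{aligned}\tag{8}$$

**Proposition 4.1.** *Let the binning be linear, and put $\gamma=4\sqrt3/9$.*

*(a) For every $r\ge3$, the weights defined by (8), (5) and (6) are strictly positive and are the unique minimizer of $C$ under (A1).*

*(b) For every $r\ge1$,*

$$\frac{\gamma}{(r+2)^3}<\frac{C^*(r)}{C_E}-1<\frac{\gamma}{(r+1)^3}.\tag{9}$$

*In particular, $C^*(r)$ decreases strictly to $C_E$.*

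**Remark 4.1** (The mixture weights under linear binning). Direct summation gives

$$\Big\{\frac{C(w^P)}{C_E}\Big\}^5=\Big(1+\frac{16}{3N^2}+\frac{28}{3N^4}\Big)\Big(1-\frac{4N-5}{3N(N^2-1)}\Big)^4 .$$

By the arithmetic–geometric mean inequality, $C(w^P)/C_E\le1+4/(3N^3)+28/(15N^4)$. Hence the best mixture is within a factor $1+2(r+1)^{-3}$ of the optimum for every $r\ge2$.

### 4.2. The Minimum Variance Weights for Linearly Prebinned Data

**Proposition 4.2.** *Proposition 3.2(a) also holds under linear binning. Under (A1) alone, the minimum of $V$ is $1/(N+1-\kappa)$. It is attained only by the weights proportional to $1-e_i-(1+\theta)d_i/H$, and these are strictly positive.*

### 4.3. Comparison with Other Binning and Interpolation Rules

Passing from simple to linear binning reduces the excess AMISE from order $r^{-2}$ to order $r^{-3}$. One might expect a further gain from smoother binning or smoother interpolation. We now show that there is none in the leading term.

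For the general estimator (1), let $\mathcal L(x,y)=\sum_k\psi(x-k)\beta(y-k)$. Let $\Psi_N(\beta)$ be the class of bounded functions $\psi\ge0$ that vanish outside an interval of length $N$ and satisfy the second-order conditions

$$\int\mathcal L(x,y)\,dy=1,\qquad\int(y-x)\mathcal L(x,y)\,dy=0\qquad\text{for almost all }x.$$

These conditions remove the bias terms of orders $1$ and $b$. No symmetry or smoothness is required of $\beta$ or $\psi$. Put

$$m(x)=\int(y-x)^2\mathcal L(x,y)\,dy,\qquad V=\int_0^1\!\!\int\mathcal L(x,y)^2\,dy\,dx .$$

For, say, a compactly supported $f$ with two continuous derivatives, Taylor expansion gives the leading bias $b^2m(x/b)f''(x)/2$ and the leading integrated variance $V/(nb)$. Since $m$ has period one, the AMISE constant is

$$C(\beta,\psi)=\Big(\int_0^1m^2\Big)^{1/5}V^{4/5}.$$

Under simple or linear binning, $\psi_w$ belongs to $\Psi_N(\beta)$ and $C(\beta,\psi_w)=C(w)$.

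**Proposition 4.3.** *For every fixed binning rule $\beta$,*

$$\liminf_{N\to\infty}\ N^3\Big\{\inf_{\psi\in\Psi_N(\beta)}\frac{C(\beta,\psi)}{C_E}-1\Big\}\ \ge\ \frac{4\sqrt3}{9}.$$

*For simple binning, the same statement holds with $N^2$ in place of $N^3$ and $2/3$ in place of $4\sqrt3/9$.*

**Remark 4.2** (Sharpness and scope). By (9) and (7), both constants are attained by optimally weighted frequency polygons. The proposition does not cover binning rules that change with $N$. Nonnegativity cannot be dropped, since signed smoothing of binned data can achieve bias of higher order (Minnotte, 1998).

## 5. Numerical Comparison

For simple binning and $r=3$, formulas (4)–(6) give $M^*\approx0.87048$ and $w^*\approx(0.31024,\,0.37952,\,0.31024)$. This agrees with the grid search of Deng et al. (2014). Table 1 compares our bounds with the values implied by their Table 1.

**Table 1.** Percentage excess $100\{C^*(r)/C_E-1\}$

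| $r$ | Simple binning, bounds (7) | Simple binning, grid search | Linear binning, bounds (9) |
|---|---|---|---|
| 3 | 3.33–5.56 | 4.37 | 0.62–1.20 |
| 4 | 2.22–3.33 | 2.73 | 0.36–0.62 |
| 5 | 1.59–2.22 | 1.88 | 0.22–0.36 |
| 6 | 1.19–1.59 | 1.37 | 0.15–0.22 |
| 7 | 0.93–1.19 | 1.04 | 0.11–0.15 |

To bring the excess below $0.1\%$, simple binning requires $r\ge25$, whereas $r=9$ suffices with linear binning.

## Appendix

We begin with three lemmas that apply to both simple and linear binning. Weight vectors are extended by zero outside $\{1,\dots,r\}$.

**Lemma A.1.** *Let $t-y$ denote the vector $(t-y_i)_{i=1}^r$. Then $U(t)=A^{-1}(t-y)$ and $Q(t)=(t-y)^TA^{-1}(t-y)$.*

*Proof.* Let $(Sz)_i=(z_{i-1}+4z_i+z_{i+1})/6$. Since $\lambda^2+4\lambda+1=0$ and $\lambda-\lambda^{-1}=2\sqrt3$, for $1\le i\le r$ we have

$$(SP)_i=P_i-\tfrac13,\qquad (Se)_i=0,\qquad (Sd)_i=e_i .$$

The sequences $P$, $1-e$ and $d$ vanish at $0$ and $N$. With sums over $0\le i\le N$,

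$$\sum P_i=\frac{N^3-N}6,\quad\sum P_i^2=\frac{N^5-N}{30},\quad\sum e_i=1+\theta,\quad\sum e_i^2=H,\quad\sum P_ie_i=-\frac{N-\theta}3 .$$

The third and fourth sums are geometric. The fifth follows from the symmetry relation $\sum_{i=1}^r(1-e_i)(SP)_i=\sum_{i=1}^rP_i\{S(1-e)\}_i$.

Under simple binning $A$ acts as $S$, and $t-y_i=(P_i-\frac13)+(v+\frac1{12})$. This gives (4).

Under linear binning $A$ acts as $S^2$ on vectors extended by zero. Put

$$G_i=P_i+v-\frac{1+\theta}H(v-v_0)e_i,\qquad0\le i\le N .$$

By the sums above, $G$ is the projection of $P+v$ orthogonal to $e$ in $\mathbb R^{N+1}$. For $U$ in (8) we have $(SU)_i=G_i$ for $1\le i\le r$. Orthogonality and summation by parts give

$$-2G_0=\sum_{i=1}^re_i(SU)_i=-U_1/3 .$$

So $(SU)_i=G_i$ also for $i=0$ and $i=N$. Therefore $(AU)_i=(SG)_i=P_i+v-\frac13=t-y_i$, and

$$U^TAU=\sum_{i=0}^NG_i^2=\sum_{i=0}^N(t-x_i^2)^2-\kappa(v-v_0)^2.\tag{10}$$

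This is $Q(t)$ in (8). □

**Lemma A.2.** *Let $w\ge0$, and let $(q_i)_{i\in\mathbb Z}$ be a concave sequence with $(Aw)_i=q_i$ whenever $w_i>0$. If $1\le j\le r$, $w_j=0$ and $q_{j-1},q_j,q_{j+1}>0$, then $(Aw)_j<q_j$.*

*Proof.* We claim that $a_1w_{j+1}+a_2w_{j+2}\le\frac49q_{j+1}$.

If $w_{j+1}>0$, this follows from $q_{j+1}\ge a_0w_{j+1}+a_1w_{j+2}$, because $a_1\le\frac49a_0$ and $a_2\le\frac49a_1$. If $w_{j+1}=0<w_{j+2}$, then $a_2w_{j+2}\le q_{j+2}/18\le q_{j+1}/9$ by concavity. The remaining case is trivial.

The same bound holds on the left of $j$. Hence $(Aw)_j\le\frac49(q_{j-1}+q_{j+1})\le\frac89q_j$. □

**Lemma A.3.** *Let $w$ minimize $C$ under (A1). Its positive entries are consecutive. If $r\ge3$ and all entries are positive, then $M(w)=M^*$ and $w$ is given by (6).*

*Proof.* Write $M=M(w)$ and $V=V(w)$. The gradient of $C$ at $w$ is a symmetric vector. The first-order conditions therefore give a number $t$ such that

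$$(Aw)_i\ge\alpha(t-y_i),\qquad\alpha=\frac{MV}{4(M^2+\delta)}>0,$$

with equality where $w_i>0$. The concave sequence $q_i=\alpha(t-y_i)$ is positive at the first and last positive entries of $w$, and hence between them. Lemma A.2 excludes a zero entry in that range.

Now let $r\ge3$ and let all entries be positive. Then $w=\alpha U(t)$. Also $V=\alpha(t-M)$, which gives $t=5M+4\delta/M$. It remains to show that $M=M^*$.

Write $Q(t)=c_2t^2-2c_1t+c_0$. The vectors $\mathbf 1$ and $y$ are linearly independent, so $c_0c_2>c_1^2$. Among real vectors with sum one and $M(\cdot)=M'$, the minimum of $V$ is $Q(M')/(c_0c_2-c_1^2)$. The minimizer is symmetric and affine in $M'$. It equals $w$ at $M'=M$, so it is positive for $M'$ near $M$.

Thus $M$ is a local minimum of $(M^2+\delta)Q(M)^4$, whose derivative is $2Q^3\Phi$. So the cubic

$$\Phi(M)=5c_2M^3-6c_1M^2+(c_0+4\delta c_2)M-4\delta c_1$$

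changes sign from negative to positive at $M$. If $M$ were not its largest root, it would be the smallest of three positive roots $M_1,M_2,M_3$, counted with multiplicity. Then $c_1>0$ and

$$\frac3M\ge\sum_j\frac1{M_j}=\frac{c_0+4\delta c_2}{4\delta c_1}\ge\frac{\sqrt{c_0c_2}}{c_1\sqrt\delta}>\sqrt{180}>12 .$$

This contradicts $M\ge c\ge1/4$. □

We shall compare $Q$ with its continuous analogue. For $t>0$, put

$$Q_\infty(t)=\int(t-z^2)_+^2\,dz=\tfrac{16}{15}t^{5/2},\qquad\varepsilon(t)=1-\frac{Q(t)}{Q_\infty(t)} .$$

By Lemma A.1 and the Cauchy–Schwarz inequality, $\{t-M(w)\}^2\le V(w)Q(t)$. Taking $t=5M(w)$ gives

$$C(w)/C_E>\{1-\varepsilon(t)\}^{-4/5}\ge1+\tfrac45\varepsilon(t),\qquad t=5M(w).\tag{11}$$

Since $Q_\infty'''>0$, Taylor's formula gives

$$Q_\infty(N^2/4+v)\ \ge\ T_N(v):=\frac{N^5}{30}+\frac{N^3v}{3}+Nv^2,\qquad v\ge0.\tag{12}$$

**Proof of Proposition 3.1.** *Upper bound.* For the weights $w^P$, the sums in Lemma A.1 give

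$$M=\frac{N^2+1}{20},\qquad V=\frac6{5N}\Big\{1+\frac1{3(N^2-1)}\Big\}.\tag{13}$$

By the arithmetic–geometric mean inequality, for $N\ge2$,

$$\frac{C(w^P)}{C_E}=\Big(1+\frac2{N^2}+\frac{29}{9N^4}\Big)^{1/5}\Big(1+\frac1{3(N^2-1)}\Big)^{4/5}\le1+\frac2{3N^2}+\frac1{N^4}.\tag{14}$$

The right side is less than $1+2/\{3N(N-1)\}$.

*Lower bound.* Let $w$ satisfy (A1), and put $M=M(w)$ and $t=5M$.

Suppose first that $v\le0$. The density $\psi_w$ has second moment $M-1/12$, and $\int\psi_w^2=V(w)$. Hence (3) gives

$$\frac{C(w)}{C_E}>\Big(1-\frac1{12M}\Big)^{-2/5}>1+\frac1{30M}\ge1+\frac2{3N^2}.$$

Suppose next that $v>0$. Expanding (4),

$$T_N(v)-Q(t)=\frac{N^3}{36}-\frac N{720}+\frac{Nv}6+\theta\Big(v+\frac1{12}\Big)^2 .$$

Let $\varepsilon_0=5/\{6N(N+1)\}$. Since $N\ge2$ and $\theta\ge1/2$,

$$\begin{aligned}
(1-\varepsilon_0)T_N(v)-Q(t)&\ge\frac{N^3}{36(N+1)}-\frac N{720}-\frac{(2N-3)Nv}{18(N+1)}+\Big\{\frac12-\frac5{6(N+1)}\Big\}v^2\\
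&\ge\frac{N^2}{60}-\frac{Nv}9+\frac{2v^2}9>0 .
\end{aligned}$$

By (12), $\varepsilon(t)>\varepsilon_0$. Now (11) completes the proof of (7).

*Identification of the minimizer.* A minimizer exists by compactness. By Lemma A.3 its positive entries form a central block, of length $r'$ say. Padding with zeros at both ends does not change $C$, so this block is a minimizer for $r'$. If $r'<r$, the lower bound for $r'$ contradicts the upper bound for $r$. Hence $r'=r$, and Lemma A.3 gives (a). □

**Proof of Proposition 4.1.** It suffices to prove the upper bound for all $r$, and the lower bound for minimizers whose entries are all positive. The last paragraph of the preceding proof then shows that every minimizer has this property, and both (a) and (b) follow.

For $r=1,2,3$, the uniform weights have $(M,V)=(\frac13,\frac12)$, $(\frac7{12},\frac{13}{36})$ and $(1,\frac{22}{81})$. To four decimals, the values of $C/C_E-1$ are $0.0706$, $0.0255$ and $0.0109$. The values of $\gamma/N^3$ for $N=2,3,4$ are $0.0962$, $0.0285$ and $0.0120$. This settles both bounds for $r\le2$ and the upper bound for $r=3$.

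From now on $N\ge4$. Then $4/7\le\theta\le11/19$ and $H\le1+2\theta+2/49$, so

$$\kappa\ge\frac{121}{107}>1.13,\qquad\frac N6\le\frac{19N-11}{90}\le v_0\le\frac N4 .\tag{15}$$

For $v\ge0$, write $L=2\sqrt t=N+2\tau$. Then $v=N\tau+\tau^2=L\tau-\tau^2$ and $Q_\infty(t)=L^5/30$.

The sum in (10) is the sum of the polynomial $s^2(L-s)^2$ over $s=\tau,\tau+1,\dots,\tau+N$. The Euler–Maclaurin formula is exact for it, and yields

$$\Delta:=Q_\infty(t)-Q(t)=\tfrac23L^2B_3(\tau)-LB_4(\tau)+\tfrac25B_5(\tau)+\kappa(v-v_0)^2.\tag{16}$$

The Bernoulli polynomials here are

$$B_3=\tau(\tau-\tfrac12)(\tau-1),\qquad B_4=\tau^2(1-\tau)^2-\tfrac1{30},\qquad B_5=-\{\tau(1-\tau)+\tfrac13\}B_3 .$$

Put $\tau_0=(3-\sqrt3)/6$ and $g=\sqrt3/54=\gamma/24$. For $0\le\tau\le1/2$,

$$0\le\tfrac23B_3(\tau)=g-\tfrac23(\tau-\tau_0)^2(\tfrac32-2\tau_0-\tau)\le g.\tag{17}$$

*Step 1: the upper bound for $N\ge5$.* Take $v=v_0$. Then $U_i(t)>0$, so $w=U(t)/Z$ satisfies (A1), where $Z=\sum U_i=Q'(t)/2$. For these weights $V=Q(t)/Z^2$ and $t-M=Q(t)/Z$, and hence $V=(t-M)^2/Q(t)$.

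On $(0,t)$ the function $M\mapsto(t-M)^2\sqrt M$ is largest at $t/5$. Writing $\varepsilon=\varepsilon(t)$, we obtain

$$\frac{C(w)}{C_E}\le\Big(1+\frac\delta{M^2}\Big)^{1/5}(1-\varepsilon)^{-4/5}\le1+\frac15\Big(\frac\delta{M^2}+\frac{4\varepsilon}{1-\varepsilon}\Big).\tag{18}$$

By (15), $0.18\le\tau\le1/4$, and so $L\ge5.36$. Put $\phi=6v/(N^2-N)$. Substitution in $M=t-Q(t)/Z$ gives

$$5M-t=\frac{\phi(N-v)-1}{1+\phi}\ge-\frac16,$$

because $N/6\le v\le N/4$ implies $\phi(N-v)\ge5/6$. Thus $20M\ge L^2-2/3$, and $\delta/M^2\le2.33/L^4$.

By (16) and (17), $\Delta\le gL^2+(1/30-0.1476^2)L$. Therefore

$$\varepsilon\le\frac{30g}{L^3}+\frac{0.347}{L^4}\le\frac{1.03}{L^3},\qquad\frac{4\varepsilon}{1-\varepsilon}\le\frac{5\gamma}{L^3}+\frac{1.55}{L^4}.$$

So (18) is at most $1+\gamma/L^3+0.78/L^4$. This is less than $1+\gamma/N^3$, since

$$\gamma(N^{-3}-L^{-3})\ge3\gamma(L-N)/L^4>0.83/L^4 .$$

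*Step 2: $5M^*>N^2/4$.* Take $t=N^2/4$. By (8) and (15), $Q(t)<N^5/30$ and

$$Z:=Q'(t)/2=(N^3-N)/6+\kappa v_0\ge N^3/6 .$$

Hence $M'=t-Q(t)/Z$ lies in $(t/5,t)$.

For a quadratic $Q$, the expression $Q(t)+(M'-t)Q'(t)/2$ is symmetric in $t$ and $M'$. It vanishes here, so $Q'(M')=-2Q(M')/(t-M')$. Consequently

$$\Phi(M')=Q(M')\Big\{M'-\frac{4(M'^2+\delta)}{t-M'}\Big\}<0,$$

and $M^*>M'>N^2/20$.

By Lemma A.3 and (11), the lower bound will now follow if we show that

$$\varepsilon(t)\ge\frac{30g}{(N+1)^3}\qquad\text{for all }v\ge0.\tag{19}$$

*Step 3: proof of (19) for $0\le\tau\le1/2$.* Let $X=L(\tau-\tau_0)$. We have $B_4(\tau_0)=-1/180$, and $0\le B_4'=4B_3<0.2$ on $[0,1/2]$. Together with (17), this gives

$$\tfrac23L^2B_3\ge gL^2-0.72X^2,\qquad-LB_4\ge\frac L{180}-0.2X_+,\qquad\tfrac25B_5\ge-0.012 .$$

Replacing $\theta$ by $1/\sqrt3$ in $v_0$ gives $\bar v=\tau_0(N-1/\sqrt3)$, and $|v_0-\bar v|\le(N+1)|\lambda|^N/6<0.005$. Also $v-\bar v=X+\frac16-(\tau-\tau_0)^2$. Hence $v-v_0=X+u$ with $0\le u\le0.18$.

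Finally, $s=L/(N+1)$ lies in $[0.8,1]$, so

$$gL^2(1-s^3)=gs(1+s+s^2)L(1-2\tau)\ge\frac{L(1-2\tau)}{16}=\frac L{16\sqrt3}-\frac X8 .$$

Inserting these bounds in (16),

$$\Delta-gL^2s^3\ge0.041L-0.012+\big\{1.13(X+u)^2-0.72X^2-0.325X_+\big\}.$$

For $X\ge0$, the term in braces is at least $0.41X^2-0.325X>-0.065$. For $X<0$, it is at least $-(1.13)(0.72)u^2/0.41>-0.065$. Since $L\ge4$, we obtain $\Delta>gL^5/(N+1)^3$, which gives (19).

*Step 4: proof of (19) for $\tau\ge1/2$.* Put $N_1=N+1$ and $v_1=t-N_1^2/4\ge0$. The sum in (10) equals

$$T_{N_1}(v_1)+\frac{7N_1}{240}+\frac{N_1v_1}6 .$$

By (15), $v-v_0\ge v_1+N_1/4$ and $\kappa>1$. Therefore

$$T_{N_1}(v_1)-Q(t)\ge v_1^2+\frac{N_1v_1}3+\frac{N_1^2}{16}-\frac{7N_1}{240}\ge\frac{T_{N_1}(v_1)}{N_1^3},$$

where the last inequality holds coefficient by coefficient in $v_1$. By (12), $\varepsilon(t)\ge N_1^{-3}$. Since $30g<1$, this gives (19). □

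**Proof of Propositions 3.2 and 4.2.** Let $I$ be the indicator vector of a central block $\{l,\dots,N-l\}$. For $N/2\le i<r$,

$$(AI)_{i+1}-(AI)_i=a_{|i+1-l|}-a_{|i-N+l|}\le0,$$

because $a_j$ is nonincreasing in $j$.

By (A2), $w'$ is a nonnegative combination of such indicators. So $Aw'$ is nonnegative, symmetric and nonincreasing in $|x_i|$, and is itself such a combination. Peakedness now gives $(w-w')^TAw'\ge0$. The first assertion follows from

$$V(w)=V(w')+2(w-w')^TAw'+V(w-w').$$

Next let $w$ minimize $V$ under (A1). Then $(Aw)_i\ge V(w)$, with equality where $w_i>0$. Lemma A.2 with $q_i\equiv V(w)$ shows that no entry of $w$ vanishes. Thus $w$ is proportional to $A^{-1}\mathbf 1=U'(t)$, and $V(w)=1/(\mathbf 1^TA^{-1}\mathbf 1)=2/Q''$. The stated formulas are read off from (4) and (8). □

**Proof of Proposition 4.3.** In this proof a hat denotes the Fourier transform, $\hat\nu(\xi)=\int e^{-i\xi z}\,\nu(dz)$.

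*Step 1: a dual bound.* Let

$$\Gamma(\xi)=\sum_je^{ij\xi}\int\beta(y)\beta(y+j)\,dy=\sum_k|\hat\beta(\xi+2\pi k)|^2,\qquad W=|\hat\beta|^2/\Gamma .$$

The function $1-W$ is the error kernel for $L_2$ approximation by the integer shifts of $\beta$ (de Boor et al., 1994). We need only the following elementary facts.

The function $\Gamma$ is a trigonometric polynomial with $\Gamma(0)=1$. Almost everywhere, $0\le W\le1$ and $\sum_kW(\xi+2\pi k)=1$, so $W$ is integrable. Finally, $W$ is even and analytic near zero, so

$$1-W(\xi)=\omega\xi^2+O(\xi^4)\qquad\text{for some }\omega\ge0.$$

For simple binning, $\omega=1/12$.

For $\psi\in\Psi_N(\beta)$, put

$$K(z)=\int_0^1\mathcal L(x,x+z)\,dx=\int\psi(x)\beta(x+z)\,dx .$$

This is a continuous density with second moment $M=\int_0^1m$, and $|\hat K|=|\hat\psi||\hat\beta|$. Moreover $C(\beta,\psi)^5\ge M^2V^4$. Expanding the square in the definition of $V$ gives

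$$V=\frac1{2\pi}\int|\hat\psi|^2\,\Gamma\ \ge\ \int K^2 .$$

For a finite signed measure $\nu$, write $\|\nu\|_W^2=(2\pi)^{-1}\int W|\hat\nu|^2$. Fourier inversion and the Cauchy–Schwarz inequality give $\int K\,d\nu\le V^{1/2}\|\nu\|_W$.

Set $\eta=\sqrt{5M}$. If $\nu\ge(\eta^2-z^2)\,dz$, then $\int K\,d\nu\ge4M$. As in (11), it follows that

$$\frac{C(\beta,\psi)}{C_E}\ge1+\frac45\varepsilon_\nu,\qquad\varepsilon_\nu=1-\frac{\|\nu\|_W^2}{16\eta^5/15}.\tag{20}$$

One admissible choice of $\nu$ has density $E_\eta(z)=(\eta^2-z^2)_+$. It satisfies $\int E_\eta^2=16\eta^5/15$ and

$$\hat E_\eta(\xi)=\frac{4\eta}{\xi^2}\Big(\frac{\sin\eta\xi}{\eta\xi}-\cos\eta\xi\Big).$$

This choice shows that $C(\beta,\psi)\ge C_E$. It therefore suffices to consider sequences $N\to\infty$, $\psi\in\Psi_N(\beta)$, along which $C(\beta,\psi)\to C_E$.

*Step 2: along such a sequence, $\eta\to\infty$ and $\liminf N/\eta\ge2$.* For $\nu=E_\eta$,

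$$1-\varepsilon_\nu=\int W(\xi)\,\eta\,\hat E_1(\eta\xi)^2\,d\xi\Big/\int\hat E_1^2 .$$

This is continuous in $\eta\in[0,\infty)$ and strictly less than one. So (20) forces $\eta\to\infty$.

The density $K_\eta(z)=\eta K(\eta z)$ has second moment $1/5$. Hence $\int K_\eta\cdot\frac34E_1\ge\frac35$, and

$$\int\big(K_\eta-\tfrac34E_1\big)^2\le\eta V-\tfrac35\le\sqrt5\,C(\beta,\psi)^{5/4}-\tfrac35\to0 .$$

Since $K_\eta$ vanishes outside an interval of length $\{N+O(1)\}/\eta$, we get $\liminf N/\eta\ge2$.

*Step 3: the case $\omega>0$.* For $\nu=E_\eta$, Fatou's lemma gives

$$\liminf\eta^2\varepsilon_\nu=\liminf\frac{\int\eta^2\{1-W(\xi/\eta)\}\hat E_1(\xi)^2\,d\xi}{\int\hat E_1^2}\ge\omega\,\frac{\int E_1'^2}{\int E_1^2}=\frac{5\omega}2 .$$

By (20) and Step 2, $\liminf N^2\{C(\beta,\psi)/C_E-1\}\ge8\omega$. This proves the assertion for simple binning, and the general assertion whenever $\omega>0$.

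*Step 4: the case $\omega=0$.* Now $1-W=O(\min(1,\xi^4))$. We improve the choice of $\nu$ by adding a correction just outside each end of $[-\eta,\eta]$.

Fix a smooth, compactly supported function $\chi$ with $0\le\chi\le1$ and $\chi=1$ near zero. For $\ell\ge1$, let $\rho(s)=s_+\chi(s/\ell)$. Let $\Lambda$ be the counting measure on $\tau_1+\mathbb Z$, where $\tau_1=(3+\sqrt3)/6$. Define

$$\sigma(ds)=\rho(s)\{\Lambda(ds)-ds\},\qquad\nu=E_\eta\,dz+2\eta(\sigma_++\sigma_-).$$

Here $\sigma_+$ is $\sigma$ translated to the right by $\eta$, and $\sigma_-$ is the mirror image of $\sigma_+$. For $|z|\ge\eta$ we have $2\eta\rho(|z|-\eta)\le z^2-\eta^2$. Hence $\nu\ge(\eta^2-z^2)\,dz$, and (20) applies.

Write $\hat\nu=\hat E_\eta+F$, where $F=4\eta\operatorname{Re}(e^{-i\eta\xi}\hat\sigma)$. Since $E_\eta$ vanishes on the supports of $\sigma_\pm$, we have $\int\hat E_\eta F=0$. Thus

$$\|\nu\|_W^2-\tfrac{16}{15}\eta^5=\frac1{2\pi}\int\big\{WF^2-(1-W)(\hat E_\eta^2+2\hat E_\eta F)\big\}.$$

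Divide by $\eta^2$ and let $\eta\to\infty$ with $\ell$ fixed. The functions $W$, $(1-W)/\xi^2$ and $(1-W)/\xi^4$ are integrable, and $\hat\sigma$ is bounded. By dominated convergence and the Riemann–Lebesgue lemma, the limit is $8I_\ell$, where

$$I_\ell=\frac1{2\pi}\int\big\{W|\hat\sigma|^2-(1-W)(\xi^{-4}-2\xi^{-2}\operatorname{Re}\hat\sigma)\big\}.$$

We show that the limit of $I_\ell$ as $\ell\to\infty$ does not depend on $\beta$. Integration by parts gives

$$\hat\rho(\xi)=-\frac{1+\zeta_1(\ell\xi)}{\xi^2},\qquad\widehat{\rho^2}(\xi)=\frac{2+\zeta_2(\ell\xi)}{(i\xi)^3},\tag{21}$$

where $\zeta_1$ and $\zeta_2$ are Schwartz functions depending only on $\chi$. By Poisson summation,

$$\hat\sigma(\xi)=\sum_{k\ne0}e^{2\pi ik\tau_1}\hat\rho(\xi+2\pi k).$$

So $\hat\sigma$ is bounded on $[-\pi,\pi]$, uniformly in $\ell$. On the whole line, $|\hat\sigma|$ is at most the total variation of $\sigma$, which is $O(\ell^2)$. It follows that

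$$\int(1-W)\,|\zeta_1(\ell\xi)|\,\big(\xi^{-4}+\xi^{-2}|\hat\sigma|\big)\,d\xi=O(1/\ell).$$

We may therefore replace $-\xi^{-2}$ by $\hat\rho$ in $I_\ell$, and obtain

$$I_\ell=\frac1{2\pi}\int\big\{W|\hat\sigma+\hat\rho|^2-|\hat\rho|^2-2\operatorname{Re}(\hat\sigma\,\overline{\hat\rho})\big\}+O(1/\ell).$$

Now $\hat\sigma+\hat\rho$ is the transform of $\rho\,d\Lambda$, so its modulus has period $2\pi$. The $2\pi$-shifts of $W$ sum to one, so the first term contributes $\int\rho^2\,d\Lambda$. The other two contribute $-\int\rho^2\,ds$ and $-2\int\rho\,d\sigma$. Hence

$$I_\ell=\int\rho^2\,ds-\int\rho^2\,d\Lambda+O(1/\ell).$$

By Poisson summation and (21),

$$\lim_{\ell\to\infty}I_\ell=-\sum_{k\ne0}\frac{2e^{2\pi ik\tau_1}}{(2\pi ik)^3}=\frac{B_3(\tau_1)}3=-\frac{\sqrt3}{108}.$$

For each fixed $\ell$ we have $\eta^3\varepsilon_\nu\to-\frac{15}2I_\ell$. Applying (20) and then letting $\ell\to\infty$ gives

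$$\liminf\eta^3\Big\{\frac{C(\beta,\psi)}{C_E}-1\Big\}\ge\frac45\cdot\frac{15}2\cdot\frac{\sqrt3}{108}=\frac{\sqrt3}{18}.$$

By Step 2, $\liminf N^3/\eta^3\ge8$. This yields the constant $4\sqrt3/9$. □
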